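# A Short Proof of Exact Propagation for 2-Monotone Lower Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman's propagation theorem says that two passes over a junction tree compute the marginals of a decomposed lower probability and of its upper dual. This paper proves the theorem from one identity and one induction, which serve for both bounds and permit zero and negative potentials. The same argument shows exactly when the algorithm remains correct without the Markov assumption, or after evidence is entered.

## 1 Introduction

Let $\mathcal P$ be a non-empty set of probability distributions on a finite product space $\Omega$, and for $A\subset\Omega$ put

$$\underline P(A)=\inf_{P\in\mathcal P}P(A),\qquad \overline P(A)=\sup_{P\in\mathcal P}P(A).$$

With many variables these bounds cannot be tabulated, and one would like to compute their marginals locally. Chrisman [3] does so by storing the Möbius transform of $\underline P$ and the commonality transform of $\overline P$ on junction trees, and running the Hugin algorithm [4, 5] on each. His main result, Theorem 4 of [3], asserts that every clique then holds its exact marginal.

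Two routes to this result are available. The one outlined in [3], where no proofs are printed, has three stages. Propagation preserves the joint function; it makes the local potentials consistent; and consistent potentials are the marginals of a unique Markov assignment. The other route is axiomatic. Shenoy and Shafer [9, 10] derive local computation from axioms on combination and marginalization, and Lauritzen and Jensen [7] add assumptions that justify division, covering belief functions in particular. Jiroušek [6] studies local computation for non-negative masses carried by joins of sets. A 2-monotone lower probability may have negative masses, however, and the division rule is not valid for arbitrary signed assignments. These results therefore do not settle the matter as they stand.

This paper gives a direct proof. It needs no invariance or consistency argument, no uniqueness theorem, and no theory of inverses. The two transforms are treated together, with a sign as parameter, and all the work is in Lemma 1 and Theorem 1. Its ingredients have antecedents. Lemma 1 is a signed form of the Shenoy–Shafer distributivity axiom, known for belief functions from [9]. Deleting a leaf is the standard device of [10, Proposition 3.1] and of the probabilistic literature. The fact used about rectangles belongs to the theory of acyclic joins [1], and the treatment of evidence is from [2, 3]. What we use of these is proved below.

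The hypothesis of the theorem requires some care. Chrisman works with Markov lower probabilities, but also says that a product representation is all that is required. We prove the theorem for every Markov lower probability, with any initial potentials that represent it. With only a product representation the statement is false (Example 1). For that setting we obtain a necessary and sufficient condition, and a way of using the algorithm that is always exact.

## 2 Lower Probability

A function $\underline P:2^\Omega\to[0,1]$ is a *2-monotone lower probability* if $\underline P(\emptyset)=0$, $\underline P(\Omega)=1$, and

$$\underline P(A)+\underline P(B)\le \underline P(A\cup B)+\underline P(A\cap B)$$

for all $A,B$. Its dual is $\overline P(A)=1-\underline P(\bar A)$, where $\bar A$ is the complement of $A$.

Throughout, $\varepsilon=1$ in the *Möbius case* and $\varepsilon=-1$ in the *commonality case*. For a real set function $h$, let

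$$\widehat h(A)=\sum_{Z\subset A}\varepsilon^{|Z|}h(Z).$$

The map $h\mapsto\widehat h$ is triangular with non-zero diagonal, hence invertible. The Möbius transform $m$ and commonality transform $Q$ of [3, 8] are the functions determined by

$$\widehat m=\underline P\quad(\varepsilon=1),\qquad\qquad \widehat Q=1-\overline P\quad(\varepsilon=-1).\tag{1}$$

Thus the inverse transforms are $\mathsf M^{-1}[h]=\widehat h$ and $\mathsf Q^{-1}[h]=1-\widehat h$, each with its own sign.

Write $I_F(Z)=1$ if $Z\subset F$, and $I_F(Z)=0$ otherwise. The functions $I_F$ span all set functions, again by triangularity.

We define $a/0=0$ for every $a$. This extends the convention $0/0=0$ of [3], and the rule $a/(bc)=(a/b)/c$ still holds.

## 3 Joint Lower Probability

Let $\mathbf V$ be a finite set of finite-valued variables. For $\mathbf A\subset\mathbf V$, let $\Omega_{\mathbf A}$ be the set of assignments to $\mathbf A$, so that $\Omega=\Omega_{\mathbf V}$ and $\Omega_\emptyset$ is a single point. Put $\mathcal F_{\mathbf A}=2^{\Omega_{\mathbf A}}$. The projection of a set $Z$ to $\mathbf A$ is $Z_{\mathbf A}$, and the cylinder over a set $X$ is $X^\uparrow$. A function on $\mathcal F_{\mathbf A}$ is applied to sets over more variables by projecting them first.

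For $h$ on $\mathcal F_{\mathbf B}$ and $\mathbf A\subset\mathbf B$, the *marginal* of $h$ is

$$h^{\downarrow\mathbf A}(X)=\sum_{Z\in\mathcal F_{\mathbf B}:\ Z_{\mathbf A}=X}\varepsilon^{|Z|-|X|}\,h(Z).$$

For the two signs, this is $Loc^m$ and $Loc^Q$ of [3]. Directly from the definition, marginals can be taken in stages, and a factor depending only on $Z_{\mathbf A}$ can be taken outside the sum. Since $Z_{\mathbf A}\subset A$ if and only if $Z\subset A^\uparrow$, we also have

$$\widehat{h^{\downarrow\mathbf A}}(A)=\widehat h(A^\uparrow).\tag{2}$$

Now let $\mathbf U,\mathbf W$ be sets of variables and $\mathbf S=\mathbf U\cap\mathbf W$. The *join* of $X\in\mathcal F_{\mathbf U}$ and $Y\in\mathcal F_{\mathbf W}$ is

$$X\bowtie Y=\{z\in\Omega_{\mathbf U\cup\mathbf W}:z_{\mathbf U}\in X,\ z_{\mathbf W}\in Y\}.$$

If $X_{\mathbf S}=Y_{\mathbf S}$, every point of either set has a partner in the other, so the join projects onto $X$ and onto $Y$.

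For $f$ on $\mathcal F_{\mathbf U}$ and $g$ on $\mathcal F_{\mathbf W}$, define

$$(f\otimes g)(Z)=f(Z_{\mathbf U})\,g(Z_{\mathbf W}),$$

except that in the Möbius case the value is $0$ unless $Z=Z_{\mathbf U}\bowtie Z_{\mathbf W}$.

**Lemma 1** *In both cases, $(f\otimes g)^{\downarrow\mathbf U}=f\cdot g^{\downarrow\mathbf S}$. Symmetrically, $(f\otimes g)^{\downarrow\mathbf W}=g\cdot f^{\downarrow\mathbf S}$.*

*Proof.* Evaluate at $X\in\mathcal F_{\mathbf U}$. The factor $f(X)$ comes outside the sum, so we may take $f=1$.

In the Möbius case, the sets that contribute are the joins $X\bowtie Y$ with $Y_{\mathbf S}=X_{\mathbf S}$, one for each such $Y$. Their values $g(Y)$ add up to $g^{\downarrow\mathbf S}(X_{\mathbf S})$.

In the commonality case, linearity allows us to take $g=I_F$. To choose $Z$ with $Z_{\mathbf U}=X$ and $Z_{\mathbf W}\subset F$ is to choose, for each $x\in X$, a non-empty subset $N$ of $F(x)=\{y\in F:y_{\mathbf S}=x_{\mathbf S}\}$. Hence

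$$(1\otimes I_F)^{\downarrow\mathbf U}(X)=\prod_{x\in X}\ \sum_{\emptyset\ne N\subset F(x)}(-1)^{|N|-1}=I_{F_{\mathbf S}}(X_{\mathbf S}),$$

because the inner sum is $1$ if $F(x)\neq\emptyset$ and $0$ otherwise. The special case $\mathbf U=\mathbf S$ of this computation reads

$$(I_F)^{\downarrow\mathbf S}=I_{F_{\mathbf S}}\qquad(\varepsilon=-1),\tag{3}$$

so the right-hand side above is $g^{\downarrow\mathbf S}(X_{\mathbf S})$. ∎

## 4 Graphical Decomposition

A *junction tree* $\mathcal J$ is a tree whose nodes are sets of variables with union $\mathbf V$, such that the intersection of any two nodes lies in every node on the path between them. The *separator* of an edge is the intersection of its ends. A junction tree *for* a decomposable graph $\mathcal G$ has the cliques of $\mathcal G$ as nodes. Empty separators are allowed, as is the empty node that [3] uses to link components.

For $Z\subset\Omega$, let ${}^\square Z=\bigcap_{\mathbf C}(Z_{\mathbf C})^\uparrow$, the intersection being over all nodes. This set contains $Z$ and has the same projection as $Z$ on every node. We call $Z$ a *rectangle* if ${}^\square Z=Z$.

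Give each node $\mathbf C$ a potential $\phi_{\mathbf C}:\mathcal F_{\mathbf C}\to\mathbb R$, and each edge, with separator $\mathbf S$, a potential $\phi_{\mathbf S}:\mathcal F_{\mathbf S}\to\mathbb R$. These potentials *encode* the function

$$h(Z)=\frac{\prod_{\mathbf C}\phi_{\mathbf C}(Z_{\mathbf C})}{\prod_{\mathbf S}\phi_{\mathbf S}(Z_{\mathbf S})},\tag{4}$$

except that in the Möbius case $h(Z)=0$ when $Z$ is not a rectangle. This is equation (8) of [3].

A *decomposition* of $\mathcal G$ is a pair $(\mathbf A,\mathbf B)$ with union $\mathbf V$ whose intersection is complete and separates $\mathbf A$ from $\mathbf B$.

**Definition 1** ([3]) *The lower probability $\underline P$ is Markov on a pair $(\mathcal G^m,\mathcal G^Q)$ of decomposable graphs if the following holds for $h=m$ on $\mathcal G^m$ and for $h=Q$ on $\mathcal G^Q$. For every decomposition $(\mathbf A,\mathbf B)$ and every rectangle $Z$,*

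$$h(Z)=\frac{h^{\downarrow\mathbf A}(Z_{\mathbf A})\;h^{\downarrow\mathbf B}(Z_{\mathbf B})}{h^{\downarrow\mathbf A\cap\mathbf B}(Z_{\mathbf A\cap\mathbf B})}.\tag{5}$$

*On non-rectangles, $m(Z)=0$ and $Q(Z)=Q({}^\square Z)$.*

### 4.1 Propagation

A *step* from a node $\mathbf A$ to a neighbor $\mathbf B$, across their separator $\mathbf S$, multiplies $\phi_{\mathbf B}$ by $\phi_{\mathbf A}^{\downarrow\mathbf S}/\phi_{\mathbf S}$ and then replaces $\phi_{\mathbf S}$ by $\phi_{\mathbf A}^{\downarrow\mathbf S}$.

Fix a root. A *full propagation* has two stages. In the collect stage every non-root node sends to its parent, deepest nodes first. In the distribute stage every non-root node receives from its parent, deepest nodes last. Within a stage, steps at the same depth commute.

Say that $h$ has *no cancellation* at a non-root node $\mathbf C$, with separator $\mathbf S$ toward its parent, if for all $X\in\mathcal F_{\mathbf C}$

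$$h^{\downarrow\mathbf S}(X_{\mathbf S})=0\quad\Longrightarrow\quad h^{\downarrow\mathbf C}(X)=0.\tag{N}$$

**Theorem 1** *Let arbitrary real potentials encode $h$, and run a full propagation. The root ends with its marginal of $h$. All nodes end with their marginals of $h$ if and only if (N) holds at every non-root node.*

*Proof.* We use induction on the number of nodes. With one node, its potential is $h$. Otherwise let $\mathbf L$ be a deepest node, $\mathbf K$ its parent, and $\mathcal J'$ the tree with $\mathbf L$ removed. Let $\mathbf U$ be the union of the nodes of $\mathcal J'$. The junction property gives $\mathbf U\cap\mathbf L=\mathbf K\cap\mathbf L=:\mathbf S$.

In terms of the initial potentials, let $f$ be the function encoded by $\mathcal J'$ divided by $\phi_{\mathbf S}$, and let $g=\phi_{\mathbf L}$. Then

$$h=f\otimes g.$$

In the commonality case this only regroups (4). In the Möbius case we must also check that $Z$ is a rectangle of $\mathcal J$ exactly when $Z_{\mathbf U}$ is a rectangle of $\mathcal J'$ and $Z=Z_{\mathbf U}\bowtie Z_{\mathbf L}$. Put $R={}^\square(Z_{\mathbf U})$, computed in $\mathcal J'$, so that ${}^\square Z=R\bowtie Z_{\mathbf L}$. Since $\mathbf S\subset\mathbf K$, we have $R_{\mathbf S}=Z_{\mathbf S}$, so this join projects onto $R$. Thus $Z={}^\square Z$ forces $Z_{\mathbf U}=R$ and $Z=Z_{\mathbf U}\bowtie Z_{\mathbf L}$. The converse is immediate.

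Put $\mu=g^{\downarrow\mathbf S}$ and $\nu=f^{\downarrow\mathbf S}$. Lemma 1 gives

$$h^{\downarrow\mathbf U}=f\mu,\qquad h^{\downarrow\mathbf L}=g\nu,\qquad\text{and hence}\qquad h^{\downarrow\mathbf S}=\mu\nu .$$

The propagation can be ordered as the step $\mathbf L\to\mathbf K$, then a full propagation of $\mathcal J'$, then the step $\mathbf K\to\mathbf L$. The first step stores $\mu$ on the separator and leaves $\mathcal J'$ encoding $f\mu=h^{\downarrow\mathbf U}$. By induction the root ends with its marginal, and all nodes of $\mathcal J'$ do so if and only if (N) holds at the non-root nodes of $\mathcal J'$.

Suppose they do. In the last step $\mathbf K$ sends $h^{\downarrow\mathbf S}=\mu\nu$, so $\mathbf L$ ends with $g\cdot\mu\nu/\mu$. This equals $g\nu=h^{\downarrow\mathbf L}$ where $h^{\downarrow\mathbf S}\ne0$, and equals $0$ where $h^{\downarrow\mathbf S}=0$. It is therefore $h^{\downarrow\mathbf L}$ if and only if (N) holds at $\mathbf L$. ∎

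**Theorem 2** (Theorem 4 of [3]) *Let $\underline P$ be Markov on $(\mathcal G^m,\mathcal G^Q)$, and let potentials $\phi^m$ and $\phi^Q$ on junction trees for these graphs encode $m$ and $Q$. After a full propagation from any roots,*

$$\mathsf M^{-1}[\phi^m_{\mathbf C}](A)=\underline P(A^\uparrow),\qquad \mathsf Q^{-1}[\phi^Q_{\mathbf C}](A)=\overline P(A^\uparrow)$$

*for every node $\mathbf C$ of the respective tree and every $A\in\mathcal F_{\mathbf C}$. Without the Markov assumption, this conclusion holds if and only if $m$ and $Q$ satisfy (N) at all non-root nodes.*

*Proof.* Let $h$ be $m$ or $Q$. By (1), (2) and invertibility, the conclusion says that each node $\mathbf C$ ends with $h^{\downarrow\mathbf C}$. Theorem 1 then gives the last assertion.

It remains to verify (N) in the Markov case. Cut the edge from $\mathbf C$ to its parent. The unions of the nodes on the two sides meet in the separator $\mathbf S$, and every edge of the graph lies within one of them, so they form a decomposition. By (5), $h(Z)=0$ whenever $h^{\downarrow\mathbf S}(Z_{\mathbf S})=0$. This extends to non-rectangles because $({}^\square Z)_{\mathbf S}=Z_{\mathbf S}$. So if $h^{\downarrow\mathbf S}(X_{\mathbf S})=0$, every term of the sum defining $h^{\downarrow\mathbf C}(X)$ is zero. ∎

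### 4.2 Incorporation of Evidence

Let $E=E_1^\uparrow\cap\dots\cap E_n^\uparrow$, where each $E_i$ concerns variables contained in some node of each tree. To *enter* $E_i$, multiply the potential of one such node in each tree by $I_{E_i}$.

**Corollary 1** *Let the initial potentials encode $m$ and $Q$. Enter the evidence and run a full propagation. Then*

$$\mathsf M^{-1}[\phi^m_{\mathbf C}](A)=\underline P(A^\uparrow\cap E),\qquad \mathsf Q^{-1}[\phi^Q_{\mathbf C}](A)=\overline P(A^\uparrow\cap E)\tag{6}$$

*always holds at the roots. It holds at all nodes if and only if $mI_E$ and $QI_E$ satisfy (N) at all non-root nodes. This is so, for every $E$, when $\underline P$ is a belief function, that is, when $m\ge0$.*

*Proof.* Entering the evidence changes the encoded function from $h$ to $hI_E$, and $\widehat{hI_E}(A)=\widehat h(A\cap E)$. The first two assertions follow from Theorem 1, (1) and (2).

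For the last, note that $Q=\sum_F m(F)I_F$. Indeed, with $\varepsilon=-1$, the value $\widehat{I_F}(A)$ is $1$ if $F\subset\bar A$ and $0$ otherwise, so both sides have transform $\underline P(\bar A)$. By (3),

$$(QI_E)^{\downarrow\mathbf C}=\sum_F m(F)\,I_{(F\cap E)_{\mathbf C}},$$

and likewise for $\mathbf S$. When $m\ge 0$, it follows that $0\le h^{\downarrow\mathbf C}(X)\le h^{\downarrow\mathbf S}(X_{\mathbf S})$ for $h=QI_E$. The same inequalities are immediate for $h=mI_E$, and they imply (N). ∎

Posterior bounds follow from a known formula [2, 11]. If $\underline P$ is 2-monotone and $\underline P(E)>0$, the infimum of $P(A\mid E)$ over all distributions $P\ge\underline P$ is

$$\underline P(A\mid E)=\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(\bar A\cap E)},\tag{7}$$

and the supremum is $1-\underline P(\bar A\mid E)$. None of the proofs above depends on this formula.

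Condition (N) can fail, even when the prior is Markov.

**Example 1** Take the path $\mathbf x-\mathbf s-\mathbf y$ as both graphs, with value sets $\{0,1\}$, $\{1,2,3\}$ and $\{a,b,c\}$. Its cliques are $\mathbf K=\{\mathbf x,\mathbf s\}$ and $\mathbf L=\{\mathbf s,\mathbf y\}$, with separator $\mathbf S=\{\mathbf s\}$. Put $T_j=\{0\}\times\{1,2,3\}\times\{j\}$ and

$$4\underline P(A)=\max(|A\cap T_a|-1,\,0)+I_A(T_b)+I_A(T_c).$$

Each term is a convex function of some $|A\cap T_j|$, so $\underline P$ is 2-monotone. Its masses are $1/4$ on $T_b$, on $T_c$ and on the three two-point subsets of $T_a$, and $-1/4$ on $T_a$.

This prior is Markov. For $h=m$ or $Q$ we have $h=f\otimes h^{\downarrow\mathbf L}$, where $f(X)=1$ if $\mathbf x=0$ throughout $X$ and $f(X)=0$ otherwise. Also $h^{\downarrow\mathbf K}=f\,h^{\downarrow\mathbf S}$. So (5) reduces to showing that $h(Z)\ne0$ implies $h^{\downarrow\mathbf B}(Z_{\mathbf B})\ne0$ for each complete set $\mathbf B$. For $\mathbf B=\mathbf L$ the two values are equal. For every other $\mathbf B$, the marginal $m^{\downarrow\mathbf B}$ is non-negative, and is positive on the projections of the six sets just listed. This gives the claim for $m$, and then for $Q=\sum_F m(F)I_F$ by (3).

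Start the Möbius tree with $\phi_{\mathbf K}=f$, $\phi_{\mathbf L}=m^{\downarrow\mathbf L}$ and $\phi_{\mathbf S}=1$, and root it at $\mathbf K$. Enter $E=\{\mathbf y\ne c\}$, which removes $T_c$. The masses of $T_a$ and $T_b$ now cancel on the separator, and the distribute step erases both from $\mathbf L$. The algorithm reports $3/4$ for $\underline P(\{\mathbf y=a\}\cap E)$, whereas the true value is $1/2$.

The same failure occurs without evidence for the 2-monotone prior $A\mapsto\frac43\underline P(A\cap E)$. Both of its transforms have the form $f\otimes g$, so a product representation alone does not imply the conclusion of Theorem 2.

## 5 Conclusion

Let $\underline P$ be 2-monotone, with both transforms encoded as in (4). Let $A$ be an event whose variables lie in a node of each tree, and let $E$ be local evidence with $\underline P(E)>0$. The following procedure is exact with no further assumption.

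1. Enter the evidence into the initial potentials.
2. Root each tree at a node containing the variables of $A$.
3. Run the collect stage, after which the root no longer changes.
4. Read off (6) at the roots and apply (7).

A single full propagation serves all nodes at once precisely when there is no cancellation. This covers every Markov prior, which is Chrisman's theorem, and every encoded belief function under arbitrary local evidence. With negative masses, evidence can create cancellation. One can then repeat the procedure above from the initial potentials for each node of interest.
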